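\documentclass[a4paper]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_\omega}
\newcommand{\calN}{\mathcal N}
\newcommand{\calM}{\mathcal M}
\newcommand{\calL}{\mathcal L}
\newcommand{\calX}{\mathcal X}
\newcommand{\kk}{\mathsf k}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Time-dependent coefficients and spectral condensation in the boundary control of one-dimensional parabolic systems: a sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This work studies the boundary null controllability of one-dimensional parabolic systems with fewer controls than equations, a constant diagonal diffusion matrix and a coupling that depends on time and space. We prove that a rank condition of Silverman--Meadows type, at a single time, makes the null controllable states a closed subspace of finite codimension. This subspace is the whole space if the system is approximately controllable at an earlier time. No gap or Diophantine condition is imposed. Near the time in question, the coupling must belong to a Beurling class whose weight satisfies $\int^\infty d\xi/(\xi\omega(\xi))<\infty$; any Gevrey regularity in time is enough.

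This integral condition is sharp. For two families of systems, if it fails, and also in $C^\infty$, a Baire generic coefficient satisfies the rank condition at a dense set of times and gives approximate controllability at every time, but null controllability at no time.

As an application, two heat equations with arbitrary constant diffusions and $L^2$ potentials can be driven to zero by the same boundary control in any time once $\varepsilon t$, $\varepsilon\ne0$, is added to one of the potentials, whatever the minimal time of the autonomous system.
\end{abstract}

\maketitle

\section{Introduction and main results}

A parabolic system controlled through the boundary by fewer functions than it has components can behave very differently from the heat equation. Its controllability depends on the fine distribution of its spectrum and may require a positive time. These facts come from the moment method, so they concern coefficients that do not depend on time. Our purpose is to find out what happens when they do.

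We consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty-D\partial_{xx}y=A(t,x)y&\text{in }(0,T)\times(0,\pi),\\
y(\cdot,0)=Bv,\quad y(\cdot,\pi)=0&\text{on }(0,T),\\
y(0,\cdot)=y_0&\text{in }(0,\pi).
\end{array}\right.
\end{equation}
Here $D=\operatorname{diag}(d_1I_{n_1},\dots,d_rI_{n_r})$ is an $n\times n$ matrix with distinct $d_i>0$, $B\in\R^{n\times m}$ and $A\in L^\infty(0,T;L^2(0,\pi;\R^{n\times n}))$. For $y_0\in H^{-1}(0,\pi;\R^n)$ and $v\in L^2(0,T;\R^m)$ there is a unique solution by transposition, continuous in time with values in $H^{-1}$.

We write $\calN_T$ for the subspace of those $y_0$ for which some control gives $y(T)=0$. The system is null controllable at time $T$ if $\calN_T=H^{-1}$. It is approximately controllable at time $T$ if the states reachable at that time are dense in $H^{-1}$.

Let us recall what is known when $A$ does not depend on $t$. The moment method is due to Fattorini and Russell \cite{FR}. For $D=I$ and constant $A$ it yields a necessary and sufficient condition of Kalman type \cite{FCGBdT,AK11}. In general the eigenvalues can condense, and this can create a minimal time $T_0\in[0,\infty]$ of null controllability \cite{AK14,BBM}. A simple example is a pair of heat equations with the same control:
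\begin{equation}\label{two}
\left\{\begin{array}{l}
\partial_ty_1-d_1\partial_{xx}y_1+Q_1(x)y_1=0,\\
\partial_ty_2-d_2\partial_{xx}y_2+\big(Q_2(x)+q(t)\big)y_2=0,\\
y_i(\cdot,0)=b_iv,\quad y_i(\cdot,\pi)=0,\quad i=1,2.
\end{array}\right.
\end{equation}
In \eqref{two} we always assume $Q_1,Q_2\in L^2(0,\pi)$, $b_1b_2\neq0$ and $d_1,d_2>0$, and we allow $d_1=d_2$.

Take $d_1=d_2=1$, $Q_1=q=0$ and $Q_2$ of mean zero, and let $k^2+\varepsilon_k$ be the eigenvalues of the second equation. If the two spectra are disjoint, then $T_0=\limsup k^{-2}\log(1/|\varepsilon_k|)$, and every value in $[0,\infty]$ occurs \cite{O}.

Gonz\'alez-Burgos and Ouaili \cite{GBO} quantified this effect. They considered sequences $\{\Lambda_k\}$ that condense in groups of bounded size. They estimated the $k$-th function biorthogonal to $\{e^{-\Lambda_jt}\}$, from above and from below, through the product of the inverse distances from $\Lambda_k$ to its neighbours. For $\varepsilon_k=e^{-k^{2\gamma}}$ with $1/2<\gamma<1$, they deduced that the logarithm of the control cost has order $T^{-\gamma/(1-\gamma)}$ as $T\to0$.

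For time-dependent coefficients, the available rank criteria concern internal controls. With such controls and a sufficiently differentiable matrix $A(t)$, the Silverman--Meadows condition \cite{SM} at one time implies null controllability \cite{AKBDGB}. See \cite{ALL} for non-diagonalizable diffusion matrices. We know of no corresponding result for \eqref{sys}. This leaves two questions:
\begin{enumerate}
\item Does the effect of condensation survive when the coefficients vary in time?
\item Is there a rank condition for the boundary null controllability of \eqref{sys}?
\end{enumerate}
The answers turn out to depend on the regularity in time, and the dividing line lies strictly between $C^\infty$ and the Gevrey classes. We locate it with classes of Beurling type (see \cite{Bj}).

\begin{definition}
A \emph{weight} is an increasing concave function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$, $\omega(\xi)/\log\xi\to\infty$ as $\xi\to\infty$, and $\omega(\xi^2)\le C\omega(\xi)$ for $\xi\ge2$. For a real Hilbert space $E$, the Banach space $\W(E)$ consists of the functions $f:\R\to E$ with
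$$
f(t)=\int_\R e^{i\xi t}\hat f(\xi)\,d\xi,\qquad \|f\|_\omega:=\int_\R e^{\omega(|\xi|)}\|\hat f(\xi)\|\,d\xi<\infty .
$$
We omit $E$ when it is clear.
\end{definition}

The decisive condition is
\begin{equation}\label{int}
\int_1^\infty\frac{d\xi}{\xi\,\omega(\xi)}<\infty .
\end{equation}
If $\omega(\xi)=\log\xi\,(\log\log\xi)^a$ for large $\xi$, with $a>0$, then \eqref{int} holds exactly when $a>1$. Every $\W$ consists of $C^\infty$ functions. A function of any Gevrey order agrees locally with an element of every $\W$.

\begin{definition}\label{drank}
Let $\bar A(t)$ be the block diagonal part of $\frac1\pi\int_0^\pi A(t,x)\,dx$, the blocks being those of $D$. A \emph{shift} is a real matrix $\Delta=\operatorname{diag}(\delta_1I_{n_1},\dots,\delta_rI_{n_r})$. Given a shift, set
$$
B_0=B,\qquad B_{j+1}=(\bar A+\Delta)B_j-B_j' .
$$
The \emph{rank condition} holds at $t_0$ if, for every shift, the columns of the matrices $B_j(t_0)$, $j\ge0$, span $\R^n$.
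\end{definition}

When $r=1$, this is the Silverman--Meadows condition for $(\bar A,B)$. When $r>1$, the shifts account for all possible near coincidences between the sequences $\{d_ik^2\}_{k\ge1}$. Our first main result is the following.

\begin{theorem}\label{t1}
Let $\omega$ be a weight satisfying \eqref{int}, and let $t_0\in(0,T)$. Assume that $A$ agrees near $t=t_0$ with an element of $\W(L^2(0,\pi;\R^{n\times n}))$ and that the rank condition holds at $t_0$. Then:
\begin{enumerate}
\item $\calN_T$ is closed and has finite codimension in $H^{-1}(0,\pi;\R^n)$.
\item If, in addition, \eqref{sys} is approximately controllable at some time $T'<t_0$, then it is null controllable at time $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
No condition is placed on the numbers $d_i$. The codimension in item 1 can be positive. For instance, \eqref{two} with $d_i=1$, $Q_i=0$ and $q\equiv3$ satisfies the rank condition, but $4$ is an eigenvalue of both equations. The theorem gives no estimate of the control cost as $T\to0$.
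\end{remark}

To show that \eqref{int} cannot be weakened, we use two families of systems, each with one free coefficient depending only on $t$:
\begin{itemize}
\item[(F1)] System \eqref{two}, with $d_i$, $b_i$, $Q_i$ fixed and $q$ free.
\item[(F2)] System \eqref{sys} with $D=I$, a fixed $B$ such that $1\le\operatorname{rank}B<n$, and $A=A(t)$ free.
\end{itemize}
The second main result reads as follows.

\begin{theorem}\label{t2}
Consider (F1) or (F2). Let the free coefficient range over $\calX=C^\infty(\R)$, or over $\calX=\W$ for a weight that does not satisfy \eqref{int}. Then, for a residual set of coefficients in $\calX$, the space $\calN_T$ has infinite codimension for every $T>0$.
\end{theorem}

We will draw two consequences from these results.
\begin{enumerate}
\item System \eqref{two} is null controllable at every time if $q$ is real-analytic on $\R$ and has no finite limit at $-\infty$ (Theorem~\ref{t3}). Thus $q(t)=\varepsilon t$ or $q(t)=\varepsilon\sin t$, with any $\varepsilon\ne0$, removes the minimal times of \cite{O,GBO}, including $T_0=\infty$.
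\item In (F1) and (F2), a generic coefficient in $\W$ or $C^\infty$ satisfies the rank condition at all rational times and gives approximate controllability at every time. It gives null controllability at every time if it is generic in a class $\W$ satisfying \eqref{int}, and at no time in the other cases (Theorem~\ref{t4}). In particular, the criterion of \cite{AKBDGB} does not extend to boundary controls and $C^\infty$ coefficients, even with $n-1$ controls and even under approximate controllability.
\end{enumerate}

Let us explain where \eqref{int} comes from. At each time, an adjoint solution has a dominant frequency $\kk(t)$. If $\kk$ changes by $W$ during a time $1/\kk$, then cancellations between neighbouring modes can be excluded only when the coefficients are analytic at scale $1/\kk$ up to an error $e^{-CW}$. The available error is $e^{-\omega(\kk)}$. Cancellation therefore requires $|\kk'|\gtrsim\kk\,\omega(\kk)$, and at high frequency this can last for a fixed time exactly when the integral in \eqref{int} diverges.

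Several ingredients have classical origins. The grouping of eigenvalues follows \cite{BBM,GBO}. The reduction of Section~\ref{s2} is a Floquet decomposition in the spirit of \cite{CLM}. The choice of a good time in Section~\ref{s3} adapts the maximal term and the Borel growth argument of Wiman--Valiron theory \cite{Ha}. Section~\ref{s4} refines, for quadratic exponents, the theorem of Somorjai \cite{So} (see also \cite{BN}) that quotients of M\"untz polynomials are dense among continuous functions. For the removal of finite-dimensional obstructions to null controllability, see also \cite{Ol}.

\smallskip

The paper is organized as follows. Section~\ref{s2} reduces the high frequencies to ordinary differential systems of bounded size. Theorems~\ref{t1} and~\ref{t2} are proved in Sections~\ref{s3} and~\ref{s4}. Section~\ref{s5} contains the applications.

\section{Some general properties of the classes $\W$ and of the adjoint system. Some examples}\label{s2}

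Let $\varphi$ solve $-\partial_t\varphi-D\partial_{xx}\varphi=A^*\varphi$ with homogeneous Dirichlet conditions and $\varphi(t_2)\in H^1_0$. For $t_1<t_2$, the solutions of \eqref{sys} satisfy
\begin{equation}\label{dual}
\langle y(t_2),\varphi(t_2)\rangle-\langle y(t_1),\varphi(t_1)\rangle=\int_{t_1}^{t_2}v\cdot h\,dt,\qquad h:=B^*D\,\partial_x\varphi(\cdot,0).
\end{equation}
We call $h$ the \emph{observation} of $\varphi$, and we say that $\varphi$ is \emph{invisible} if $h=0$. Approximate controllability at time $T$ means that $0$ is the only invisible solution on $(0,T)$. On an interval where $v=0$, the flow of \eqref{sys} maps $H^{-1}$ continuously into $L^2$.

After a reflection of time, the adjoint system becomes
\begin{equation}\label{adj}
\partial_t\varphi+\calL\varphi=V(t)\varphi,
\end{equation}
where $\calL=-D\partial_{xx}$ has Dirichlet conditions and $V$ is the reflection of $A^*$. We define $\bar V$ in the same way as $\bar A$.

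\begin{lemma}\label{lW}
Let $\omega$ be a weight.
\begin{enumerate}
\item $\omega(\xi)=O((\log\xi)^C)$ as $\xi\to\infty$, and $\|fg\|_\omega\le C\|f\|_\omega\|g\|_\omega$ for any bounded bilinear product.
\item For $f\in\W$, let $f^\kappa$ be obtained by restricting $\hat f$ to $[-\kappa,\kappa]$. Then $f^\kappa$ is entire, $f^\kappa\to f$ in $\W$ as $\kappa\to\infty$, and for $j\ge0$ and $L>0$,
$$
\sup_\R|\partial^j(f-f^\kappa)|\le C_je^{-\omega(\kappa)/2}\|f\|_\omega,\qquad
\sup_{|\Im t|\le L/\kappa}|\partial^jf^\kappa|\le C_je^L\|f\|_\omega .
$$
\item If $f$ is supported in an interval of length $\ell$ and $|f^{(j)}|\le aM^j(j!)^2$ for all $j$, then $|\hat f(\xi)|\le \ell a\,e^{-\sqrt{|\xi|/M}}$. Compactly supported Gevrey functions of any order belong to $\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, iterate $\omega(\xi^2)\le C\omega(\xi)$ and use the subadditivity of $\omega$. Item 2 follows from $|\xi|^j\le C_je^{\omega(|\xi|)/2}$. For item 3, integrate by parts $j$ times and optimize in $j$.
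\end{proof}

\begin{remark}\label{rex}
Let $n=2$, $A=-\operatorname{diag}(Q_1(t,x),Q_2(t,x))$ and $B=(b_1,b_2)^*$ with $b_1b_2\ne0$. Write $\bar A+\Delta=\operatorname{diag}(\alpha_1,\alpha_2)$. Then $B_1=(\alpha_ib_i)_i$ and $B_2=((\alpha_i^2-\alpha_i')b_i)_i$. Hence the rank condition holds at $t_0$, for all $d_1,d_2$, as soon as
$$
\frac d{dt}\int_0^\pi(Q_1-Q_2)\,dx\neq0\quad\text{at }t_0.
$$
If $d_1=d_2$, it also holds when the integral itself is nonzero at $t_0$.
\end{remark}

We now group the eigenvalues $d_ik^2$ of $\calL$. Given $R>0$, a \emph{cluster} is a maximal set of consecutive eigenvalues whose successive distances are less than $R$. Let $\lambda_\nu$ be the smallest element of the cluster $\nu$.

If $\lambda_\nu$ is large, then $\nu$ contains at most one number $d_ik^2$ for each $i$, and so has diameter at most $rR$. Let $S_\nu$ be the set of blocks $i$ that occur in $\nu$. The eigenfunctions $\sqrt{2/\pi}\sin(kx)$ identify the spectral subspace $E_\nu$ with $\bigoplus_{i\in S_\nu}\R^{n_i}$. We write $|_{S_\nu}$ for the restriction to this space.

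\begin{proposition}\label{pF}
Let $V\in\W(L^2)$, for any weight $\omega$. If $R$, and then $K_0$, are large enough, then for every cluster with $\lambda_\nu\ge K_0^2$ there are real maps $Z_\nu(t):E_\nu\to E_\nu^\perp\cap D(\calL)$ and real matrices $M_\nu(t)$, $c_\nu(t)$, $t\in\R$, with the following properties.
\begin{enumerate}
\item If $X'=M_\nu X$, then $e^{-\lambda_\nu t}(I+Z_\nu)X$ solves \eqref{adj}, and its observation is $\sqrt{\lambda_\nu}\,e^{-\lambda_\nu t}c_\nu X$.
\item There are bounded shifts $\Delta_\nu$ such that, as $\lambda_\nu\to\infty$,
$$
M_\nu=(\bar V+\Delta_\nu)|_{S_\nu}+o(1),\qquad c_\nu=\sqrt{2/\pi}\,B^*D^{1/2}|_{S_\nu}+o(1).
$$
Here $o(1)$ is the sum of a constant matrix that tends to $0$ and a function that tends to $0$ in $\W$.
\item For every $t$ and every finite family $x_\nu\in E_\nu$, one has $\|\sum Z_\nu(t)x_\nu\|_{L^2}\le\frac12(\sum|x_\nu|^2)^{1/2}$.
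\end{enumerate}
\end{proposition}

\begin{proof}
Let $\{e_l\}$ be the orthonormal sine basis of $L^2(0,\pi;\R^n)$, with $\calL e_l=\mu_le_l$. Let $\Pi$ be the projection on $E_\nu$. Item 1 holds with $M_\nu=\lambda_\nu-\calL|_{E_\nu}+\Pi V(I+Z)$, provided that $Z=Z_\nu$ solves
$$
Z'+\calL Z-Z\calL=F(Z):=(I-\Pi)V(I+Z)-Z\,\Pi V(I+Z).
$$
We look for $Z=\mathcal GF(Z)$, where
\begin{equation}\label{G}
\widehat{\mathcal GF}_{lp}(\xi)=\frac{\hat F_{lp}(\xi)}{i\xi+\mu_l-\mu_p},\qquad e_p\in E_\nu,\quad e_l\notin E_\nu .
\end{equation}

Say that $e_l\notin E_\nu$ is \emph{near} if $|\mu_l-\lambda_\nu|\le\frac12\sqrt{\lambda_\nu\min d_i}$, and \emph{far} otherwise. For large $\lambda_\nu$, there are at most $n$ near modes, and none of them belongs to a block of $S_\nu$. Factoring $d_ik^2-\lambda_\nu$ as a difference of squares gives
\begin{equation}\label{far}
\sum_{\rm far}\frac1{(\mu_l-\mu_p)^2}\le\frac C{\lambda_\nu},\qquad \sum_{\rm far}\frac{\mu_l}{(\mu_l-\mu_p)^2}\le C .
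\end{equation}

For $j=1,2$, put $\|Z\|_j=\max_p\int e^{\omega(|\xi|)}\|\hat Z_{\cdot p}(\xi)\|_{\ell^j}\,d\xi$. By \eqref{far} and the Cauchy--Schwarz inequality,
$$
\|\mathcal GF\|_1\le C(R^{-1}+\lambda_\nu^{-1/2})\|F\|_2 .
$$
The $e_l$ are uniformly bounded. By Lemma~\ref{lW}, $F$ is therefore bounded and Lipschitz from the unit ball of $\|\cdot\|_1$ to the norm $\|\cdot\|_2$, with constants independent of $R$ and $\nu$. So $\mathcal GF$ is a $\frac12$-contraction of that ball when $R$ and $K_0$ are large. Its fixed point is real and, by \eqref{G}, takes values in $D(\calL)$. It satisfies $\|Z\|_1\le2\|\mathcal GF(0)\|_1$.

Let us prove item 2. If $e_p$ and $e_l$ belong to different blocks and $\mu_l/\mu_p\to1$, then the sum and the difference of their wave numbers tend to infinity in modulus. The Riemann--Lebesgue lemma and dominated convergence in $\xi$ give $(Ve_p,e_l)\to0$ in $\W$. In the same way, the entries of $\Pi V\Pi$ within one block tend to those of $\bar V$.

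Applying this to the near modes, and \eqref{far} to the far ones, we get $\|\mathcal GF(0)\|_1\to0$. Hence $\|Z\|_1\to0$, and the formula for $M_\nu$ follows. The norm in $\W$ of $\partial_xZ|_{x=0}$ is at most $C\sqrt{\lambda_\nu}\|Z\|_1$ for the near modes and $C\|F(Z)\|_2$ for the far modes. It is thus $o(\sqrt{\lambda_\nu})$. Since $d_ik=\sqrt{d_i\lambda_\nu}\,(1+o(1))$ when $d_ik^2\in\nu$, we obtain the formula for $c_\nu$.

Finally, \eqref{G} gives $|Z_{lp}(t)|\le f_{lp}/|\mu_l-\mu_p|$, where $f_{lp}=\int|\hat F_{lp}|$ and $\sum_lf_{lp}^2\le C$. For fixed $l$, the sum of $(\mu_l-\mu_p)^{-2}$ over the modes $p$ of the other clusters above $K_0^2$ is at most $C(R^{-2}+K_0^{-2})$. Therefore
$$
\sum_l\Big|\sum_pZ_{lp}x_p\Big|^2\le C(R^{-2}+K_0^{-2})\sum_{l,p}f_{lp}^2x_p^2\le C(R^{-2}+K_0^{-2})\sum_px_p^2 .
$$
This proves item 3.
\end{proof}

\section{Proof of the first main result}\label{s3}

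In this section we work under the assumptions of Theorem~\ref{t1}. Fix $\varepsilon\in(0,1/2)$ with $[t_0-2\varepsilon,t_0+2\varepsilon]\subset(0,T)$, and $V\in\W(L^2)$ with $V(t)=A(t_0-t)^*$ for $|t|\le2\varepsilon$. Fix $R$ and $K_0$ as in Proposition~\ref{pF}. For $K\ge K_0$ we consider the finite sums
\begin{equation}\label{sum}
\varphi=\sum_{\lambda_\nu\ge K^2}e^{-\lambda_\nu t}(I+Z_\nu)X_\nu,\qquad X_\nu'=M_\nu X_\nu ,
\end{equation}
and their \emph{maximal term}
$$
\calM(t)=\max_\nu\sqrt{\lambda_\nu}\,|X_\nu(0)|\,e^{-\lambda_\nu t}.
$$

\begin{theorem}\label{tobs}
There is $K$ such that the observation $h$ of every sum \eqref{sum} satisfies
$$
\calM(0)\le\|h\|_{L^2(-\varepsilon,0)} .
$$
\end{theorem}

Let us first deduce the main result from this inequality.

\begin{proof}[Proof of Theorem~\ref{t1}]
Since $\sum\lambda_\nu^{-1}<\infty$, item 3 of Proposition~\ref{pF} gives $\|\varphi(0)\|_{L^2}\le C\calM(0)$. The same item shows that the values $\varphi(-2\varepsilon)$ are dense in a closed subspace $\mathcal H\subset L^2$ of finite codimension. In the original time variable, we have a linear space of adjoint solutions whose values at $t_0+2\varepsilon$ are dense in $\mathcal H$, and which satisfy
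$$
\|\varphi(t_0)\|_{L^2}\le C\|h\|_{L^2(t_0,t_0+\varepsilon)} .
$$

For $z\in L^2$, the linear form $h\mapsto-\langle z,\varphi(t_0)\rangle$ is thus well defined and bounded on their observations. Let $v$ be its Riesz representative in the closure of these observations, extended by zero after $t_0+\varepsilon$. By \eqref{dual}, the solution with $y(t_0)=z$ and control $v$ satisfies $y(t_0+2\varepsilon)\in\mathcal H^\perp$.

The map $z\mapsto y(t_0+2\varepsilon)$ is linear, bounded and of finite rank. Every state in its kernel can be driven to zero at time $T$. Take the preimage of this kernel under the free flow from a time $T'\in[0,t_0)$ to $t_0$. It is a closed subspace $\mathcal Y_{T'}\subset H^{-1}$ of finite codimension.

Item 1 follows from $\mathcal Y_0\subset\calN_T$. In item 2, the states reachable from $y_0$ at time $T'$ form a dense affine subspace. It projects onto the finite-dimensional space $H^{-1}/\mathcal Y_{T'}$, and hence meets $\mathcal Y_{T'}$.
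\end{proof}

We prove Theorem~\ref{tobs} by contradiction. Suppose that, along a sequence $K\to\infty$, there are sums \eqref{sum} with
\begin{equation}\label{contra}
\|h\|_{L^2(-\varepsilon,0)}<\calM(0).
\end{equation}
All the objects below depend on $K$, and limits refer to this sequence. We set $X_\nu=0$ for the clusters that do not appear in the sum. The argument has three parts: choosing a time, passing to complex times, and separating the clusters.

\subsection{A time at which the dominant frequency varies slowly}

Put $\eta=\big(\int_K^\infty d\xi/(\xi\omega(\xi))\big)^{1/2}$. By \eqref{int}, $\eta\to0$. This is the only place where \eqref{int} is used.

\begin{lemma}\label{lB}
For large $K$, there are a time $t_*$ and a cluster $\nu_*$ attaining $\calM(t_*)$ such that, with $\kappa=\sqrt{\lambda_{\nu_*}}$, one has $[t_*-1/\kappa,t_*+1/\kappa]\subset[-C\eta,0]$ and
$$
\calM(t_*)\ge e^{3\kappa/4}\calM(0),\qquad \calM(t_*\pm1/\kappa)\le e^{\mp\kappa+3\eta\omega(\kappa)}\calM(t_*).
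$$
\end{lemma}

\begin{proof}
Let $\kk(t)^2$ be the largest $\lambda_\nu$ attaining $\calM(t)$. The function $\kk$ is nonincreasing, bounded and at least $K$, and $(\log\calM)'=-\kk^2$ almost everywhere. Set
$$
W=\eta\omega,\qquad\tau_0=0,\qquad \kappa_j=\kk(\tau_j),\qquad\tau_{j+1}=\tau_j-2/\kappa_j .
$$
Since $\kk$ is bounded, there is a first $j$ with $\kappa_{j+1}\le\kappa_j+W(\kappa_j)$. The intervals $[\kappa_i,\kappa_i+W(\kappa_i)]$, $i\le j$, are disjoint. Since $W(\kappa_i)\le\kappa_i$ and $W(2\xi)\le2W(\xi)$,
$$
|\tau_{j+1}|=\sum_{i\le j}\frac2{\kappa_i}\le8\sum_{i\le j}\int_{\kappa_i}^{\kappa_i+W(\kappa_i)}\frac{d\xi}{\xi W(\xi)}\le8\eta .
$$

Take $t_*=\tau_j-1/\kappa_j$ and $\kappa=\kk(t_*)$, so that $\kappa_j\le\kappa\le\kappa_j+W(\kappa_j)$. Then $\calM(t_*)\ge e^{\kappa_j}\calM(\tau_j)\ge e^{3\kappa/4}\calM(0)$. The interval $[\tau_{j+1},\tau_j]$ contains $[t_*-1/\kappa,t_*+1/\kappa]$, and on it $|\kk^2-\kappa^2|\le3\kappa W(\kappa)$. Integration gives the last inequality.
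\end{proof}

\subsection{Passing to complex times}

Define
$$
\zeta_\nu=\frac{\lambda_\nu-\kappa^2}\kappa,\qquad x_\nu(t)=\frac{\sqrt{\lambda_\nu}\,e^{-\lambda_\nu t_*}}{\calM(t_*)}X_\nu(t).
$$
The matrices $M_\nu$ are uniformly bounded, so $|X_\nu(t)|$ and $|X_\nu(0)|$ are comparable for $|t|\le1$. Lemma~\ref{lB} then gives
\begin{equation}\label{env}
|x_{\nu_*}(t_*)|\ge c,\qquad |x_\nu(t)|\le C\min\{1,e^{3\eta\omega(\kappa)-|\zeta_\nu|}\}\quad(|t|\le1).
\end{equation}
The rescaled observation is
$$
H(s):=\frac{e^{\kappa s}h(t_*+s/\kappa)}{\calM(t_*)}=\sum_\nu e^{-\zeta_\nu s}(c_\nu x_\nu)(t_*+s/\kappa).
$$
By \eqref{contra} and Lemma~\ref{lB}, $\|H\|_{L^2(-1/2,1/2)}\le\sqrt\kappa\,e^{-\kappa/4}$.

Let $\tilde M_\nu$ and $\tilde c_\nu$ be obtained by applying the truncation of Lemma~\ref{lW}, at frequency $\kappa$, to the $\W$ parts of $M_\nu$ and $c_\nu$. Let $\tilde x_\nu$ solve $\tilde x_\nu'=\tilde M_\nu\tilde x_\nu$ with $\tilde x_\nu(t_*)=x_\nu(t_*)$. Put $J=4\omega(\kappa)$, so that $J=\kappa^{o(1)}$, and
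$$
f_\nu=\tilde c_\nu\tilde x_\nu,\qquad \tilde H(s)=\sum_{|\zeta_\nu|\le J}e^{-\zeta_\nu s}f_\nu(t_*+s/\kappa).
$$
These functions are entire. For fixed $j$ and $L$, Lemma~\ref{lW} gives
\begin{equation}\label{fj}
|f_\nu^{(j)}(t)|\le C_{j,L}|x_\nu(t_*)|\qquad\text{for }|t-t_*|\le L/\kappa .
\end{equation}

\begin{lemma}\label{lC}
For fixed $L$ and $N$, one has $\tilde H(s)=O(\kappa^{-N})$ uniformly for $|\Re s|\le1/4$ and $|\Im s|\le L$.
\end{lemma}

\begin{proof}
For $a\ge1$, at most $Ca$ clusters satisfy $|\zeta_\nu|\le a$. By \eqref{env} and \eqref{fj}, $|\tilde H|\le C_Le^{3\eta\omega(\kappa)}$ on the rectangle $|\Re s|\le1/2$, $|\Im s|\le L+1$.

Now let $s\in[-1/2,1/2]$. The terms of $H$ with $|\zeta_\nu|>J$ add up to at most $Ce^{3\eta\omega(\kappa)-J/4}$. For the other terms, Lemma~\ref{lW} and Gronwall's inequality give $|f_\nu-c_\nu x_\nu|\le Ce^{-\omega(\kappa)/2}|x_\nu(t_*)|$. Hence
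$$
\|\tilde H\|_{L^2(-1/2,1/2)}\le Ce^{(3\eta-1/2)\omega(\kappa)} .
$$
Cauchy's estimate for $\tilde H'$ and interpolation give $|\tilde H|\le Ce^{(3\eta-1/3)\omega(\kappa)}$ on $[-1/4,1/4]$.

We apply the two-constants theorem in the rectangle slit along this segment. It provides $\theta=\theta(L)>0$ such that $|\tilde H|\le Ce^{(3\eta-\theta)\omega(\kappa)}$ on the set in the statement. This is enough, because $\eta\to0$ and $\omega(\kappa)/\log\kappa\to\infty$.
\end{proof}

\subsection{Separation of the clusters and proof of Theorem~\ref{tobs}}

\textbf{1. The central clusters.} For each block $i$, let $d_ik_i^2$ be a term of the sequence $\{d_ik^2\}$ closest to $\kappa^2$. Put $\theta_i=(d_ik_i^2-\kappa^2)/\kappa$. If a cluster with $|\zeta_\nu|\le J$ contains $d_i(k_i+j)^2$, then
\begin{equation}\label{prog}
\zeta_\nu=\theta_i+2\sqrt{d_i}\,j+O(J^2/\kappa).
\end{equation}
Along a subsequence, each $\theta_i$ converges to a point of $[-\sqrt{d_i},\sqrt{d_i}]$. Let $S$ be the set of blocks for which the limit is $0$.

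A cluster is \emph{central} if it contains $d_ik_i^2$ for some $i\in S$. The cluster $\nu_*$ is central. Central clusters satisfy $\zeta_\nu\to0$, and their sets $S_\nu$ form a partition of $S$.

After a further extraction, this partition is fixed, the corresponding shifts $\Delta_\nu$ converge, and each difference $\lambda_\nu-\lambda_{\nu'}$ of central clusters either converges or tends to $\pm\infty$. We place two central clusters in the same \emph{group} when their difference converges.

For a group $g$, choose $\nu(g)\in g$. Let $S_g=\bigcup_{\nu\in g}S_\nu$ and $\beta_g=\lambda_{\nu(g)}-\kappa^2$, and set
$$
z_g(t)=\big(e^{-(\lambda_\nu-\kappa^2)(t-t_*)}\tilde x_\nu(t)\big)_{\nu\in g}.
$$
Then $\beta_g=O(\kappa)$, and $|\beta_g-\beta_{g'}|\to\infty$ for $g\ne g'$. By Proposition~\ref{pF} and Lemma~\ref{lW}, there is a shift $\Delta_g$ such that
\begin{equation}\label{zg}
(\partial_t+\beta_g)z_g=M_gz_g,\qquad M_g\to(\bar V+\Delta_g)|_{S_g}\quad\text{in }C^\infty([-1,1]).
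\end{equation}

For a pair of matrix functions $(M,c)$, write $c^{[0]}=c$ and $c^{[j+1]}=(c^{[j]})'+c^{[j]}M$. For the pair $(\bar V+\Delta_g,B^*)$, one has $c^{[j]}(0)=B_j(t_0)^*$. Moreover, $\bar V+\Delta_g$ is block diagonal and commutes with $D^{1/2}$. The rank condition therefore provides $N_0$ such that, for every group, the pair
\begin{equation}\label{pair}
\big((\bar V+\Delta_g)|_{S_g},\;B^*D^{1/2}|_{S_g}\big)\quad\text{satisfies}\quad\bigcap_{j<N_0}\ker c^{[j]}(0)=\{0\}.
\end{equation}
We fix an integer $N>rN_0$.

\smallskip

\textbf{2. Removing the other clusters.} Consider
$$
G(\zeta)=\prod_{i=1}^r\sin\frac{\pi(\zeta-\theta_i)}{2\sqrt{d_i}}\;\prod_{i\in S}\frac1{\zeta-\theta_i}.
$$
Each sine, whether or not it is divided by $\zeta-\theta_i$, is the Fourier transform of a compactly supported measure. Thus
$$
G(\zeta)^N=\int e^{-i\zeta\sigma}\,d\gamma(\sigma),
$$
where the support and the total variation of $\gamma$ are bounded independently of $K$. By the choice of $S$, $G(0)$ has a nonzero limit. Define
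$$
\Psi(t)=\int\tilde H\big(\kappa(t-t_*)+i\sigma\big)\,d\gamma(\sigma)=\sum_{|\zeta_\nu|\le J}e^{-(\lambda_\nu-\kappa^2)(t-t_*)}\Psi_\nu(t),
$$
where $\Psi_\nu(t)=\int e^{-i\zeta_\nu\sigma}f_\nu(t+i\sigma/\kappa)\,d\gamma(\sigma)$. By Lemma~\ref{lC} and Cauchy's estimates, each derivative of $\Psi$ at $t_*$ is smaller than any power of $1/\kappa$.

Let $\nu$ be a cluster that is not central. By \eqref{prog}, $G^N$ has a real zero of order at least $N$ within $O(J^2/\kappa)$ of $\zeta_\nu$. The derivatives of $G^N$ are bounded on $\R$. Taylor's formula, \eqref{env} and \eqref{fj} give
$$
\Psi_\nu^{(j)}(t_*)=\sum_{p<N}\frac{(-1)^p}{p!\,\kappa^p}\,(G^N)^{(p)}(\zeta_\nu)\,f_\nu^{(j+p)}(t_*)+O(\kappa^{-N})=O\big((J^2/\kappa)^N\big).
$$
There are $O(J)$ such clusters, and $|\lambda_\nu-\kappa^2|\le J\kappa$ for each of them. Consequently the sum $\Psi_c$ of the central terms of $\Psi$ satisfies
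\begin{equation}\label{small}
\Psi_c^{(j)}(t_*)=O\big(\kappa^{\,j-N+o(1)}\big)\qquad\text{for each fixed }j .
\end{equation}

If $\nu$ is central, write $\tilde x_\nu(t+i\sigma/\kappa)=U_\nu(t,\sigma)\tilde x_\nu(t)$. The propagator $U_\nu$ is $I+O(1/\kappa)$ in $C^\infty([-1,1])$, uniformly for $\sigma\in\operatorname{supp}\gamma$. Since $\zeta_\nu\to0$, we obtain
\begin{equation}\label{psic}
\Psi_c=\sum_gc_gz_g ,
\end{equation}
where each $c_g$ converges in $C^\infty([-1,1])$ to a nonzero multiple of $B^*D^{1/2}|_{S_g}$.

\smallskip

\textbf{3. Removing the other groups.} By \eqref{zg}, $(\partial_t+\beta_g)^j(c_gz_g)=c_g^{[j]}z_g$. By \eqref{pair}, there are matrices $\ell_{g,j}(t)$, bounded in $C^\infty$ on a fixed neighbourhood of $0$, with $\sum_{j<N_0}\ell_{g,j}c_g^{[j]}=I$. Hence
\begin{equation}\label{rec}
z_g=\sum_{j<N_0}\ell_{g,j}(\partial_t+\beta_g)^j(c_gz_g).
\end{equation}
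The operator
$$
\mathcal E_g=(\partial_t+\beta_g)^{N_0}-c_g^{[N_0]}\sum_{j<N_0}\ell_{g,j}(\partial_t+\beta_g)^j
$$
therefore annihilates $c_gz_g$. For $g'\ne g$, it gives
$$
\mathcal E_g(c_{g'}z_{g'})=(\beta_g-\beta_{g'})^{N_0}\big(c_{g'}+o(1)\big)z_{g'},
$$
with $o(1)$ in $C^\infty$ near $0$. So $\mathcal E_g\Psi_c$ again has the form \eqref{psic}, with one group fewer. The remaining matrices $c_{g'}$ have the same limits, and the remaining $z_{g'}$ have been multiplied by constants of modulus at least $1$.

We remove in this way all groups except the group $g_*$ containing $\nu_*$, and then apply \eqref{rec} to $g_*$. The resulting operator has order at most $rN_0$, and its coefficient of $\partial_t^j$ is $O(\kappa^{rN_0-j})$. Since $t_*\to0$, \eqref{env} and \eqref{small} yield
$$
c\le|z_{g_*}(t_*)|\le C\sum_{j\le rN_0}\kappa^{rN_0-j}|\Psi_c^{(j)}(t_*)|=O\big(\kappa^{rN_0-N+o(1)}\big)\longrightarrow0 .
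$$
This contradiction proves Theorem~\ref{tobs}. \qed

\section{Invisible solutions of high frequency: Proof of Theorem~\ref{t2}}\label{s4}

We use the reflected time $t\mapsto T-t$. In (F1), let $\{\mu_l\}$ and $\{\lambda_k\}$ now denote the Dirichlet eigenvalues of $-d_1\partial_{xx}+Q_1$ and $-d_2\partial_{xx}+Q_2$. They are simple, and equal $d_1l^2+O(1)$ and $d_2k^2+O(1)$. The eigenfunctions have a nonzero derivative at $x=0$ (see \cite{PT}). The observations are therefore
\begin{equation}\label{obs1}
h=f+wg,\qquad f=\sum f_le^{-\mu_lt},\quad g=\sum g_ke^{-\lambda_kt},\quad w(t)=e^{-\int_0^tq(T-s)\,ds}.
\end{equation}
In (F2), put $\mu_k=\lambda_k=k^2$, and let $\Phi$ be a fundamental matrix of $\Phi'=V\Phi$. Then
\begin{equation}\label{obs2}
h=B^*\Phi F,\qquad F=\sum F_le^{-\mu_lt},\quad F_l\in\R^n .
\end{equation}
The coefficients $f_l$, $g_k$ and $F_l$ determine the adjoint solution, and every finite choice of them occurs. To make $h$ vanish, we will approximate given functions by quotients of exponential sums.

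\subsection{Quotients of exponential sums}

In this subsection, $\omega$ is a weight for which \eqref{int} fails.

\begin{lemma}\label{lA}
Let $\Gamma,T>0$ and let $P_1,\dots,P_n$ be real polynomials in $e^t$. For every large $K$, there exist:
\begin{itemize}
\item intervals $I_p=[\tau_{p+1},\tau_p]$, $K\le p<K'$, of length at least $p^{-2}$, with $\tau_K=T+1$ and $\tau_{K'}\in[-3/2,-1]$;
\item a finite real combination $g$ of the functions $e^{-\lambda_kt}$ with $k\ge K$;
\item finite real combinations $f_1,\dots,f_n$ of the functions $e^{-\mu_lt}$ with $l\ge cK$,
\end{itemize}
such that, on $U_p=\{t\in\mathbb C:\operatorname{dist}(t,I_p)<p^{-3}\}$,
$$
g\ne0\quad\text{and}\quad|f_a/g-P_a|\le e^{-\Gamma\omega(p)},\qquad a=1,\dots,n .
$$
\end{lemma}

\begin{proof}
Let $W=\Gamma_1\omega$, with $\Gamma_1$ to be chosen. The constants $c$ and $C$ below do not depend on $\Gamma_1$, provided that $K$ is large in terms of $\Gamma_1$.

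\smallskip

\textbf{1. The denominator.} Put $\tau_K=T+1$ and $\tau_{p+1}=\tau_p-1/(pW(p))$. Because \eqref{int} fails, there is a first $K'$ with $\tau_{K'}\le-1$. Define
$$
g=\sum_{K\le k<K'}a_ke^{-\lambda_kt},\qquad a_K=1,\qquad a_{k+1}e^{-\lambda_{k+1}\tau_{k+1}}=a_ke^{-\lambda_k\tau_{k+1}} .
$$
Fix $p$, and set $\rho_k=a_ke^{-\lambda_kt}/(a_pe^{-\lambda_pt})$ and $x_k=k|t-\tau_k|$. For $t\in I_p$,
$$
\log\rho_k=-\sum_{\min(k,p)\le i<\max(k,p)}(\lambda_{i+1}-\lambda_i)\,|t-\tau_{i+1}| .
$$
We claim that
\begin{equation}\label{rho}
|\rho_k|\le\begin{cases}Ce^{-cW(p)x_k^2}&\text{if }|k-p|\le p/2,\\ e^{-c\max(k,p)^2/W(p)}&\text{otherwise.}\end{cases}
\end{equation}
For $|i-p|\le p/2$, the gap $\lambda_{i+1}-\lambda_i$ is comparable to $p$, and $|I_i|$ is comparable to $1/(pW(p))$. In the first case we thus have
$$
\log\rho_k\le-\frac{c\,(|k-p|-2)_+^2}{W(p)},\qquad x_k\le\frac{C(|k-p|+1)}{W(p)} .
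$$
In the second case, the indices with $|i-p|\ge p/4$ satisfy $|t-\tau_{i+1}|\ge c/W(p)$, and their gaps add up to at least $c\max(k,p)^2$. This proves \eqref{rho} on $I_p$.

Moving $t$ by at most $p^{-3}$ changes $\log\rho_k$ by $O(\max(k,p)^2p^{-3})$. In the first case it changes $x_k$ by $O(p^{-2})$. Hence \eqref{rho} holds on $U_p$, and there $\Re\rho_k>0$ for $|k-p|\le p/2$. Since $\rho_p=1$, we get
\begin{equation}\label{glow}
|g(t)|\ge\tfrac12|a_pe^{-\lambda_pt}|\qquad\text{on }U_p .
\end{equation}

\textbf{2. The numerators.} By linearity, it suffices to approximate $e^{\sigma t}$ for finitely many real $\sigma$. Let $J_k=\lfloor\delta W(k)\rfloor$, where $\delta>0$ is small. Take $J_k$ consecutive numbers $\mu_l$, beginning with one closest to $\lambda_k$.

We interpolate $\mu\mapsto e^{-\mu(t-\tau_k)}$ at these nodes, and call $L_k(t)$ the value of the interpolating polynomial at $\mu=\lambda_k-\sigma$. It is a real combination of the corresponding functions $e^{-\mu_lt}$. The $j$-th node lies within $Ckj$ of $\lambda_k-\sigma$. The Hermite--Genocchi formula for the remainder therefore gives, for all complex $t$,
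$$
\big|e^{-(\lambda_k-\sigma)(t-\tau_k)}-L_k(t)\big|\le\big(Cx_ke^{Cx_k}\big)^{J_k}\big|e^{-\lambda_k(t-\tau_k)}\big| .
$$
Set $f=\sum_ka_ke^{-(\lambda_k-\sigma)\tau_k}L_k$. By \eqref{glow},
$$
|f/g-e^{\sigma t}|\le C_{\sigma,T}\sum_k\mathsf e_k\quad\text{on }U_p,\qquad\text{where }\ \mathsf e_k:=|\rho_k|\big(Cx_ke^{Cx_k}\big)^{J_k} .
$$

Choose $x_*>0$ with $Cx_*e^{Cx_*}\le1/e$, and suppose first that $|k-p|\le p/2$. If $x_k\le x_*$, then $\mathsf e_k\le Ce^{-J_k}$. If $x_k\ge x_*$, then \eqref{rho} gives
$$
\mathsf e_k\le C\exp\big(C\delta W(p)x_k-cW(p)x_k^2\big)\le Ce^{-cx_*^2W(p)/2},
$$
once $\delta$ is fixed small enough.

If $|k-p|>p/2$, then $x_k\le(T+3)k$, so the second factor of $\mathsf e_k$ is at most $e^{C_TkW(k)}$. Since $W$ grows at most like a power of the logarithm, \eqref{rho} gives $\mathsf e_k\le e^{-\max(k,p)}$.

Altogether, $\sum_k\mathsf e_k\le Cp\,e^{-c\Gamma_1\omega(p)}$. It remains to choose $\Gamma_1$ large, and then $K$ large.
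\end{proof}

\begin{lemma}\label{lcut}
There is $\Gamma_0$, depending only on $\omega$, with the following property. Let $I_p$ be as in Lemma~\ref{lA}, and let $U_p'$ be the complex $\frac12p^{-3}$-neighbourhood of $I_p$. Suppose that $u$ is holomorphic on $\bigcup U_p'$, real on the real axis, and $|u|\le e^{-\Gamma_0\omega(p)}$ on $U_p'$. Then $u|_{[0,T]}$ has an extension in $\W$ of norm at most $C\sum_{p\ge K}e^{-\omega(p)}$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a Gevrey function of order $2$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The functions
$$
\chi_p(t)=\Theta\big(p^4(\tau_p-t)\big)-\Theta\big((p+1)^4(\tau_{p+1}-t)\big)
$$
add up to $1$ on $[0,T]$. Each $\chi_p$ is supported within distance $p^{-4}$ of $I_p$. Cauchy's estimates give
$$
|(\chi_pu)^{(j)}|\le Ce^{-\Gamma_0\omega(p)}(Cp^4)^j(j!)^2 .
$$
By Lemma~\ref{lW},
$$
\|\chi_pu\|_\omega\le Ce^{-\Gamma_0\omega(p)}\int_\R e^{\omega(|\xi|)-c\sqrt{|\xi|}/p^2}\,d\xi\le Ce^{-\Gamma_0\omega(p)}\big(p^8e^{\omega(p^8)}+1\big),
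$$
because $\sqrt{|\xi|}/p^2\ge|\xi|^{1/4}$ when $|\xi|\ge p^8$. Since $\omega(p^8)\le C\omega(p)$, the right-hand side is at most $Ce^{-\omega(p)}$ for a suitable $\Gamma_0$. The required extension is $\sum_p\chi_pu$.
\end{proof}

\subsection{Density of invisible solutions and conclusion}

We say that an adjoint solution has \emph{frequency at least $K$} if it is a finite combination of modes of index at least $K$ in \eqref{obs1} or \eqref{obs2}.

\begin{proposition}\label{pD}
Under the assumptions of Theorem~\ref{t2}, fix $T$ and $K$. The coefficients that admit a nonzero invisible solution on $(0,T)$ of frequency at least $K$ are dense in $\calX$.
\end{proposition}

\begin{proof}
Each $\W$ embeds continuously and densely in $C^\infty(\R)$, so it suffices to treat $\calX=\W$. Reflection in time is an isometry of $\W$. By Lemma~\ref{lW}, we may start from an entire coefficient. We will perturb it twice.

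Let $\mathcal R=[-2,T+2]+i[-1,1]$. The exponential is injective on $\mathcal R$, and its image has connected complement. By Runge's theorem, an entire function that is real on $\R$ is a uniform limit on $\mathcal R$ of real polynomials in $e^t$. Moreover, a holomorphic function that is uniformly small near $[-1,T+1]$ becomes small in $\W$ after multiplication by a fixed Gevrey cutoff equal to $1$ on $[0,T]$.

\smallskip

\emph{Family (F1).} Approximate $w$ on $\mathcal R$ by a polynomial $P$ in $e^t$, which then has no zero on $\mathcal R$. A small perturbation makes the reflected coefficient equal to $-P'/P$ on $[0,T]$. Apply Lemma~\ref{lA} to $P$, with $\Gamma=2\Gamma_0$ and with $K$ replaced by a much larger index. By Cauchy's estimates, the function
$$
u=-\big(\log(f/(gP))\big)'
$$
satisfies the assumptions of Lemma~\ref{lcut}. A second arbitrarily small perturbation therefore makes the reflected coefficient equal to $-(f/g)'/(f/g)$ on $[0,T]$. For this coefficient $w=c_0f/g$ with a constant $c_0$. The solution associated with $(-c_0f,g)$ in \eqref{obs1} is invisible.

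\smallskip

\emph{Family (F2).} Choose a unit vector $b\in\ker B^*$. For a small vector function $u$, put $\Xi=I+ub^*$, so that $\Xi^{-1}(b+u)=b$. Then $\Xi^{-1}\Phi$ is a fundamental matrix for the coefficient $\Xi^{-1}V\Xi-\Xi^{-1}\Xi'$, which differs from $V$ by $O(|u|+|u'|)$.

First take $u=\Phi P-b$, where $P=(P_a)$ is a vector of polynomials in $e^t$ close to $\Phi^{-1}b$ on $\mathcal R$. We obtain a nearby coefficient with a fundamental matrix $\Phi_1$ such that $\Phi_1P=b$.

Next take $u=\Phi_1(F/g-P)$, where $F=(f_a)$ and $g$ are given by Lemma~\ref{lA} as above. By Lemma~\ref{lcut}, we obtain an arbitrarily close coefficient with a fundamental matrix $\Phi_2$ such that $\Phi_2F=gb$ on $[0,T]$. Then $F\neq0$ and $B^*\Phi_2F=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We return to the original time. For positive integers $T$ and $K$, let $\mathcal F_{T,K}$ be the set of coefficients for which all adjoint solutions of frequency at least $K$ satisfy
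$$
\|\varphi(0)\|_{H^1_0}\le K\|h\|_{L^2(0,T)} .
$$
This set is closed, by \eqref{obs1} and \eqref{obs2}. A nonzero solution has $\varphi(0)\ne0$, so Proposition~\ref{pD} shows that $\mathcal F_{T,K}$ has empty interior.

Take a coefficient outside all these sets, and fix an integer $T$. There are solutions $\varphi^K$ of frequency at least $K$ with $\|\varphi^K(0)\|_{H_0^1}=1$ and $\|h^K\|_{L^2(0,T)}\to0$. In particular, $\varphi^K(0)\rightharpoonup0$ in $H_0^1$.

Suppose that $\calN_T$ has a finite-dimensional complement $\mathcal Y$. The pairs formed by a state and one of its null controls constitute a closed subspace of $H^{-1}\times L^2$. By the open mapping theorem, each $z\in H^{-1}$ can be written as $y_0+z'$, where $z'\in\mathcal Y$, $y_0$ has a null control $v$, and $\|v\|+\|z'\|\le C\|z\|$. By \eqref{dual},
$$
|\langle z,\varphi^K(0)\rangle|\le C\|z\|\Big(\|h^K\|_{L^2(0,T)}+\sup_{z''\in\mathcal Y,\ \|z''\|=1}|\langle z'',\varphi^K(0)\rangle|\Big).
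$$
The bracket tends to $0$, which contradicts $\|\varphi^K(0)\|_{H_0^1}=1$. Thus $\calN_T$ has infinite codimension for every integer $T$. Since $\calN_T$ increases with $T$, the same holds for every $T>0$.
\end{proof}

\section{Application to some boundary controllability problems}\label{s5}

\subsection{Two heat equations with the same control}

Our first application shows that an arbitrarily weak explicit modulation removes every effect of condensation from system \eqref{two}.

\begin{theorem}\label{t3}
Let $d_1,d_2>0$, $Q_1,Q_2\in L^2(0,\pi)$ and $b_1b_2\ne0$. Assume that $q$ is real-analytic on $\R$ and has no finite limit at $-\infty$. Then \eqref{two} is null controllable at every time $T>0$.
\end{theorem}

\begin{proof}
The function $q$ is not constant, so $q'\ne0$ on a dense set. By Remark~\ref{rex} and Theorem~\ref{t1}, it suffices to prove approximate controllability at every time $T$.

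Suppose that $h=0$ on $(0,T)$ in \eqref{obs1}. The functions $f$, $g$ and $w$ are analytic on $(0,\infty)$, so $f+wg=0$ there. If one of $f$ and $g$ is nonzero, then so is the other. The logarithmic derivative of a nonzero convergent Dirichlet series has a finite limit at $+\infty$. Hence $q(T-t)=g'/g-f'/f$ has a finite limit as $t\to+\infty$, which is excluded. Therefore $f=g=0$.
\end{proof}

The theorem applies even when the two autonomous equations are identical.

\subsection{The generic alternative}

\begin{theorem}\label{t4}
Consider (F1) or (F2), and let $\calX$ be $C^\infty(\R)$ or $\W$ for some weight $\omega$. For a residual set of coefficients in $\calX$:
\begin{enumerate}
\item The rank condition holds at every rational time, and the system is approximately controllable at every time.
\item If $\calX=\W$ and \eqref{int} holds, the system is null controllable at every time.
\item In the other cases, it is null controllable at no time.
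\end{enumerate}
\end{theorem}

\begin{proof}
Item 2 follows from item 1 and Theorem~\ref{t1}, and item 3 follows from Theorem~\ref{t2}. Let us prove item 1.

Fix $t_0$. In (F1), the condition $q'(t_0)\ne0$ is open and dense. In (F2), the sum of the squares of the $n\times n$ minors of $[B_0,\dots,B_{n-1}](t_0)$, computed with $\Delta=0$, is a polynomial in finitely many derivatives of $A$ at $t_0$. It is not identically zero, because some constant matrix forms a Kalman pair with $B\neq0$. So it is nonzero on an open dense set. A scalar shift does not change the span of the $B_j$.

Next fix a rational $T>0$ and an integer $j\geq1$. Consider the coefficients that admit an invisible solution with $\|\varphi(T)\|_{H_0^1}\le1$ and $\|\varphi(0)\|_{L^2}\ge1/j$. They form a closed set, by weak compactness and parabolic smoothing. A nonzero adjoint solution vanishes at no time, by the modal expansions. It is therefore enough to show that approximate controllability at time $T$ holds for a dense set of coefficients.

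Start from an entire coefficient. Take nonzero Gevrey functions $\chi_1,\dots,\chi_n$ with disjoint supports in $(0,T/2)$, and a small $\delta\ne0$.

In (F1), perturb the coefficient so that $w$ becomes $we^{\delta\chi_1}$. An invisible solution satisfies $f+wg=0$ on $(T/2,T)$, hence on $(0,T)$ by analyticity. Then $(e^{\delta\chi_1}-1)g=0$, and so $g=f=0$.

In (F2), choose $e$ with $B^*e\ne0$, and let $\epsilon_a$ be the canonical basis of $\R^n$. Replace $\Phi$ by $(I+\delta\sum_a\chi_a\,e\,\epsilon_a^*)\Phi$. The coefficient changes by $O(\delta)$ in $\calX$. An invisible solution satisfies $B^*\Phi F=0$ on $(T/2,T)$, hence on $(0,T)$. It follows that each analytic function $\epsilon_a^*\Phi F$ vanishes where $\chi_a\ne0$. Thus $F=0$.
\end{proof}

\begin{remark}
Take \eqref{two} with $d_1=d_2=1$, $Q_1=Q_2=0$ and $q\equiv1/2$. The eigenvalues $k^2$ and $k^2+1/2$ are uniformly separated, and the system is null controllable at every time \cite{FCGBdT}. By Theorem~\ref{t4}, some arbitrarily small $C^\infty$ perturbations of $q$ destroy null controllability at all times and preserve approximate controllability. On a prescribed bounded interval, the perturbed system still satisfies the rank condition at every instant. So a spectral gap does not protect against smooth time dependence, whereas, by Theorem~\ref{t3}, analytic time dependence can replace it.
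\end{remark}

\end{document}
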